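# Rate-optimal regret forces a random Gram matrix in the linear quadratic regulator with unknown dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of guarantee have been pursued for algorithms that learn a linear quadratic regulator without knowing the horizon $T$. One is the optimal regret rate $O_p(\sqrt T)$. The other, obtained with polylogarithmically more regret, is an asymptotically deterministic Gram matrix and an asymptotically normal least-squares estimator. We prove that no algorithm has both. At almost every system where the regret is $O_p(\sqrt T)$, the Gram matrix does not concentrate, even up to a constant factor, and least squares is not asymptotically normal. We also determine the extent of this failure. The relevant Schur complement of the Gram matrix must overshoot the level $\gamma\sqrt T$, in natural units, with probability at least $e^{-(4+o(1))\gamma^2}$, and a new algorithm attains the constant $4$ in every dimension. The obstruction disappears if the regret may exceed $\sqrt T$ by any diverging factor, or if $T$ is known. The lower bound rests on (1) a potential function that charges the Gram matrix for each correction of the controller and (2) an anti-concentration bound for the correction that remains to be made.

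## 1 Introduction

A learning controller is judged by the cost it incurs and by the conclusions that can be drawn from its data. The classical route to such conclusions requires the information in the data to be nearly the same on every run. For the linear quadratic regulator (LQR), Wang and Janson (2021) follow this route with an algorithm whose regret has order $\sqrt T\log^\alpha T$, $\alpha>3/2$. Wang and Janson (2022) remove the logarithm from the regret, but then obtain only bounds on the Gram matrix and the estimation error. We ask whether those bounds can be sharpened into deterministic equivalents and Gaussian limits, by a better analysis or a better algorithm. They cannot.

### 1.1 Problem statement

From a fixed $x_0$, the state $x_t\in\mathbb R^n$ responds to the input $u_t\in\mathbb R^d$ by
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I_n),$$
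where $\Theta=[A,B]$ is unknown. An algorithm $U$ draws $u_t$ from a distribution determined by the observed history. It is *anytime* if it does not use $T$. Given $Q,R\succ0$, its cost and regret are
$$\mathcal J(U,T)=\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t),\qquad \mathcal R(U,T)=\mathcal J(U,T)-\mathcal J(U^*,T).$$
Here $U^*$ plays the optimal gain $K=K(\Theta)$ against the same noise. With $P$ the positive definite solution of the Riccati equation, we have $K=-H^{-1}B^\top PA$, and we write
$$H=R+B^\top PB,\qquad L=A+BK,\qquad \Sigma=\sigma^2\sum_{k\ge0}L^k(L^k)^\top .$$

Let $z_t=(x_t,u_t)$ and $G_T=\sum_{t<T}z_tz_t^\top$. Let $\hat\Theta_T=[\hat A_T,\hat B_T]$ be the least-squares estimator from the first $T$ transitions. Define
$$X_T=\sum_{t<T}x_tx_t^\top,\qquad \bar K_T=\Big(\sum_{t<T}u_tx_t^\top\Big)X_T^{-1},\qquad V_T=\sum_{t<T}(u_t-\bar K_Tx_t)(u_t-\bar K_Tx_t)^\top .$$
Thus $\bar K_T$ is the average gain used so far, and $V_T$ is the Schur complement of $X_T$ in $G_T$. The usual covariance estimate for each row of $\hat B_T$ is $\sigma^2V_T^{-1}$.

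Regret $O_p(\sqrt T)$ implies $V_T=O_p(\sqrt T)$. For $\Gamma\succ0$ we study the *overshoot probability* $\limsup_T\mathbb P_\Theta(V_T\not\preceq\sqrt T\,\Gamma)$, in terms of the dimensionless level
$$\gamma=\gamma(\Theta,\Gamma)=\frac{\lambda_{\min}(H\Gamma)}{s},\qquad s=\sigma\|PL\Sigma^{1/2}\|.$$
Our results are as follows.

- For every anytime algorithm, at almost every system where its regret is $O_p(\sqrt T)$, the overshoot probability is positive for every $\Gamma$. It is at least $e^{-(4+o(1))\gamma^2}$ as $\gamma\to\infty$ (Theorem 1). Consequently, neither $V_T$ nor $G_T$ concentrates, and $\hat B_T$ is not asymptotically normal (Corollary 1).
- The constant $4$ is optimal (Theorem 2).
- Concentration of $V_T$ and normality of $\hat B_T$ become possible with any diverging factor in the regret, or with a known horizon (Theorem 3).

### 1.2 Related works

An asymptotically deterministic Gram matrix is the key hypothesis of the central limit theorem of Lai and Wei (1982). It is often called stability, a word we reserve for closed loops. The two papers of Wang and Janson are the closest to ours, and each concerns a particular algorithm. The lower bounds of Simchowitz and Foster (2020) and Ziemann and Sandberg (2022) cover all algorithms, but concern expected regret at a given horizon. We use their perturbations that leave the closed loop unchanged. By Theorem 3(b), no argument confined to one horizon can prove Theorem 1.

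In bandits, Zhang, Janson and Murphy (2020) show that least squares can be non-normal when arms are tied. Praharaj and Khamaru (2025) show that the Lai–Wei condition fails for a class of minimax algorithms. Chen and Lu (2026) and Wang, Ye and Zhong (2026) prove trade-offs between worst-case regret and worst-case variability of the allocation. At a fixed bandit instance, however, UCB combines logarithmic regret with a concentrated allocation (Khamaru and Zhang, 2024). The obstruction we find holds at almost every fixed system.

Our proof uses the Bayesian embedding of Sternby (1977) and Kumar (1990). The analogue of $V_T$ in dynamic pricing is the dispersion of past prices, which den Boer and Zwart (2014) and Keskin and Zeevi (2014) keep above a floor. Our algorithm must also keep it below a ceiling.

### 1.3 Algorithm and assumptions

**Assumption 1.** The pair $(A,B)$ is stabilizable and $A\ne0$.

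These systems form an open set, on which $K$ and $P$ are smooth. Since $RK+B^\top PL=0$, the equality $L=0$ would force $A=0$. Hence $s>0$. For $E\in\mathbb R^{n\times d}$,
$$\frac{d}{dh}K\big(\Theta+hE[-K,I]\big)\Big|_{h=0}=-H^{-1}E^\top PL. \tag{1}$$
This formula is due to Simchowitz and Foster (2020). To check it, differentiate $P=Q+K^\top RK+L^\top PL$ to get $\dot P=L^\top\dot PL$, so $\dot P=0$, and then differentiate $RK+B^\top PL=0$.

The lower bound needs nothing more. As in Wang and Janson (2022), our algorithms are given a stabilizing gain $K_0$ and a number $C_K>\|K\|$. We set $K(\Theta')=K_0$ when $\Theta'$ is not stabilizable.

Algorithm 1 gives each epoch a fixed budget of excitation. It first spends the budget on moving the average gain toward the current estimate of $K$, and injects the remainder as noise. It exceeds the budget when it has failed to catch up for $J$ epochs.

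**Algorithm 1 (Metered noisy control).** The inputs are $K_0$, $C_K$, $\Gamma\succ0$, $q>1$, $\kappa\in(0,1)$, an integer $J\ge2$, and numbers $0=v_0<v_1<\cdots$. Epoch $j\geq1$ is $I_j=[t_{j-1},t_j)$, where $t_0=0$ and $t_j=\lceil q^j/(q-1)\rceil$. By default $v_j=\sqrt{t_j}$. Write
$$n_j=t_j-t_{j-1},\qquad \lambda_j=v_j-v_{j-1},\qquad c_j=\frac{n_jt_{j-1}}{t_j},\qquad M_j=\frac1{t_j}\sum_{i=1}^jn_iK_i,$$
where $K_i$ is the gain chosen for epoch $i$. Epoch 1 takes $K_1=K_0$ and $\omega_1=0$, counts as an arrival, and runs only steps 4 and 5. Each later epoch runs all five steps.

1. Set $\hat\Sigma_j=(I+X_{t_{j-1}})/t_{j-1}$ and
$$w=\frac{t_j}{n_j}(\tilde K_{j-1}-M_{j-1}),\qquad \varrho=\|\Gamma^{-1/2}w\hat\Sigma_j^{1/2}\|,\qquad \beta_j=\sqrt{(1-\kappa)\lambda_j/c_j}.$$
2. If $\varrho>\beta_j$ and one of the previous $J-1$ epochs was an arrival, set $K_j=M_{j-1}+\beta_jw/\varrho$. Otherwise set $K_j=M_{j-1}+w$, so that $M_j=\tilde K_{j-1}$, and call the epoch an *arrival*. An arrival with $\varrho>\beta_j$ is *exceptional*.
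3. Let $\hat K_j=K(\hat\Theta_{t_{j-1}})$, replaced by $K_0$ if its norm exceeds $C_K$. If $\|K_j-\hat K_j\|>t_j^{-1/8}$, *cancel* step 2: set $K_j=\hat K_j$, and count the epoch as exceptional and not as an arrival. In either case put $w_j=K_j-M_{j-1}$. Put $\omega_j=0$ if the epoch is exceptional and $\omega_j=w_j$ otherwise.
4. Let $E_j=\lambda_j\Gamma-c_j\omega_j\hat\Sigma_j\omega_j^\top$, so that $E_j\succeq\kappa\lambda_j\Gamma$. Play $u_t=K_jx_t+\eta_t$ with fresh $\eta_t\sim\mathcal N(0,E_j/n_j)$. As a *safeguard*, once $\|x_t\|>\log t_j$, play $K_0x_t+\eta_t$ for the rest of the epoch.
5. Regress $x_{t+1}$ on $(x_t,\eta_t)$ over $I_j$ to get $[L^{(j)},B^{(j)}]$. Set $\bar L_j=t_j^{-1}\sum_{i\le j}n_iL^{(i)}$ and
$$\tilde B_j=\sum_{i\le j}\Big(B^{(i)}E_i+c_i(L^{(i)}-\bar L_{i-1})\hat\Sigma_i\omega_i^\top\Big)(v_j\Gamma)^{-1},\qquad \tilde K_j=K\big([\bar L_j-\tilde B_jM_j,\ \tilde B_j]\big).$$

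Our safeguard stays on once it fires. Wang and Janson (2022) instead use $K_0$ for a single step whenever $\|x_t\|>C_x\log t$. Lu and Mo (2023) pointed out that this rule does not exclude frequent switching, and introduced a dwell time. Their concern is realized by an example, proved in Appendix C.

**Proposition 1.** There are a two-dimensional system and a stabilizing $K_0$ such that, for all $x_0$, $C_x>0$, $C_K>\|K\|$ and $\sigma_\eta>0$, the algorithm of Wang and Janson (2022) satisfies $\liminf_T\mathcal R(U,T)/(T\log^2T)>0$ with positive probability.

Their regret theorem therefore needs a modified safeguard, although the rate it asserts is attainable. We use none of their results in our proofs.

### 1.4 Notation

Matrix norms are spectral unless marked $F$. We write $X\lesssim Y$ for $X\le CY$, with $C$ deterministic and independent of time. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries, and $\varphi$ is the $\chi^2_1$ distribution function. Singular least-squares problems use the pseudoinverse. Put $\Delta_t=u_t-Kx_t$, and let $\mathcal F_T$ be generated by $x_0,u_0,\dots,u_{T-1},x_T$.

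For an anytime $U$, let $\mathcal S(U)$ be the Borel set of systems satisfying Assumption 1 at which $\mathcal R(U,T)=O_p(\sqrt T)$. For a Borel set $S$ of positive Lebesgue measure, $\mathbb P_S$ is the joint law of $\Theta$ and the trajectory when $\Theta/\sigma$ is standard Gaussian, conditioned on $\Theta\in S$. By dominated convergence, an $o_p$ or $O_p$ statement that holds at each $\Theta\in S$ also holds under $\mathbb P_S$.

### 1.5 Outline

Section 2 proves the lower bound and its consequences. Section 3 shows that it is sharp. The appendices contain all proofs that are sketched or omitted in these sections.

## 2 Bounding the overshoot probability below by $e^{-(4+o(1))\gamma^2}$

The average gain $\bar K_T$ must converge to $K$, and every change in it adds to $V_T$. A ceiling of order $\sqrt T$ on $V_T$ therefore limits all future movement of $\bar K_T$ to a fixed multiple of $T^{-1/4}$. The same ceiling leaves Gaussian uncertainty of order $T^{-1/4}$ about $K$. So $K$ is sometimes out of reach. We make this precise in three lemmas, starting from the identity
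$$\sum_{t<T}\Delta_t\Delta_t^\top=V_T+(\bar K_T-K)X_T(\bar K_T-K)^\top. \tag{2}$$

**Lemma 1.** Let $D_T=\sum_{t=0}^T\|\Delta_t\|^2$. Every algorithm with $u_0=O_p(1)$ satisfies
$$cD_T-O_p(1)\le\mathcal R(U,T)\le CD_T+O_p(1)$$
for constants $c,C>0$. If $D_T=o_p(T)$, then $X_T/T\to\Sigma$ and $\bar K_T\to K$ in probability.

The proof is in Appendix A.1. For a fixed $a\in\mathbb R^d$, define
$$W_T=\frac{a^\top V_Ta}{\sqrt T},\qquad Y_T=\frac{a^\top(\bar K_T-K)X_T(\bar K_T-K)^\top a}{\sqrt T},\qquad \Phi_T=Y_T+4W_T.$$
The potential $\Phi_T$ must grow whenever $Y_T$ is large relative to $W_T$.

**Lemma 2.** Let $\Theta\in\mathcal S(U)$. Then $\Phi_T=O_p(1)$, and $\sqrt T\,\Phi_T$ is nondecreasing for $T>n$. If $T'/T\to q>1$, then
$$\Phi_{T'}\ge q^{-1/2}\Big(\frac{4q}{q+3}Y_T+4W_T\Big)-o_p(1).$$

*Proof.* Tightness follows from (2) and Lemma 1. By (2), $\sqrt T\Phi_T=\sum_{t<T}(a^\top\Delta_t)^2+3a^\top V_Ta$. This is nondecreasing because $a^\top V_Ta$ is a minimized residual sum of squares.

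Let $g=(\bar K_T-K)^\top a$, $g'=(\bar K_{T'}-K)^\top a$, and $r_t=a^\top\Delta_t-g'^\top x_t$. The normal equations at $T$ and $T'$ give
$$\sum_{t<T}r_t^2=a^\top V_Ta+(g'-g)^\top X_T(g'-g),\qquad \sum_{T\le t<T'}x_tr_t=X_T(g'-g).$$
By projection, the second identity implies
$$\sum_{T\le t<T'}r_t^2\ge(g'-g)^\top X_T(X_{T'}-X_T)^{-1}X_T(g'-g).$$
The vectors $e=T^{1/4}\Sigma^{1/2}g$ and $e'=T^{1/4}\Sigma^{1/2}g'$ are $O_p(1)$. Since $a^\top V_{T'}a=\sum_{t<T'}r_t^2$ and $X_T/T\to\Sigma$,
$$\sqrt q\,\Phi_{T'}\ge4W_T+q\|e'\|^2+\frac{4q}{q-1}\|e'-e\|^2-o_p(1).$$
The minimum of the two quadratic terms over $e'$ is $\frac{4q}{q+3}\|e\|^2$, and $\|e\|^2=Y_T+o_p(1)$. ∎

The next lemma says that an algorithm cannot make sure that $Y_T$ is small.

**Lemma 3.** Let $\Theta_\circ$ satisfy Assumption 1, let $\Gamma\succ0$, and let $\bar\gamma>\gamma(\Theta_\circ,\Gamma)$. There are a vector $a$ with $a^\top\Gamma a=1$ and an open ball $\mathcal B$ about $\Theta_\circ$ with the following property. For every Borel $S\subset\mathcal B\cap\mathcal S(U)$ of positive measure, and all uniformly bounded $\mathcal F_T$-measurable $y_T\ge0$,
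$$\mathbb P_S(Y_T\le y_T\mid\mathcal F_T)\le\varphi(\bar\gamma^2y_TW_T)+o_p(1).$$

A complete proof is in Appendix A.2.

*Proof (sketch).* The posterior of $\Theta$ is asymptotically Gaussian. For a unit vector $e$, its precision along $ea^\top[-\bar K_T,I]$ is about $a^\top V_Ta/\sigma^2$. By (1), a suitable $e$ makes $K$ move at a known nonzero speed in this direction. On each such line, the event $Y_T\le y_T$ therefore confines $\Theta$ to a short interval. ∎

We can now prove the lower bound.

**Theorem 1.** Let $U$ be any anytime algorithm. For Lebesgue-almost every $\Theta\in\mathcal S(U)$ and every $\Gamma\succ0$,
$$\limsup_{T\to\infty}\mathbb P_\Theta\big(V_T\not\preceq\sqrt T\,\Gamma\big)\ \ge\ p(\gamma):=\frac{1-\varphi(8\gamma^2+12)}{3(1+\gamma^2)}.$$

For large $\gamma$, $p(\gamma)$ has order $\gamma^{-3}e^{-4\gamma^2}$. Some systems must be excluded: an algorithm that always plays one gain has $V_T=0$, and has zero regret wherever that gain is optimal.

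*Proof.* We first show that, in the setting of Lemma 3,
$$\limsup_T\mathbb P_S\big(V_T\not\preceq\sqrt T\,\Gamma\big)\ge p(\bar\gamma). \tag{3}$$
It suffices to bound $\bar p=\limsup_T\mathbb P_S(W_T>1)$. Put
$$\tau=12(1+\bar\gamma^{-2}),\qquad \pi=1-\varphi(8\bar\gamma^2+12),\qquad \mathcal A_T=\{W_T\le1,\ \Phi_T>\tau\}.$$
Apply Lemma 3 with $y_T=(\tau-4W_T)_+$. On $\{W_T\le1\}$ we have $y_TW_T\le\tau-4$, so
$$\liminf_T\mathbb P_S(\mathcal A_T)\ge\pi(1-\bar p). \tag{4}$$

Fix $q>1$ and let $T_j=\lceil q^j\rceil$. The bracket in Lemma 2 equals $(4q\Phi_T-12(q-1)W_T)/(q+3)$. On $\mathcal A_{T_j}$ we therefore have $\Phi_{T_{j+1}}\ge\rho\,\Phi_{T_j}-o_p(1)$, where
$$\rho=\frac{4q-12(q-1)/\tau}{\sqrt q\,(q+3)},\qquad \lim_{q\downarrow1}\frac{\log\rho}{\log q}=\frac1{4(1+\bar\gamma^2)}.$$
Take $q$ close enough to 1 that $\rho>1$, and let $\Psi_j=\log\max(\Phi_{T_j},\tau)$.

By monotonicity, the increment $\Psi_{j+1}-\Psi_j$ is always at least $-\frac12\log(T_{j+1}/T_j)$. It is nonnegative if $\Phi_{T_j}\le\tau$. Hence
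$$\Psi_{j+1}-\Psi_j\ge(\log\rho)\,1_{\mathcal A_{T_j}}-\tfrac12(\log q)\,1_{\{W_{T_j}>1\}}-\mathrm{err}_j,$$
where the errors are nonnegative, uniformly bounded, and $o_p(1)$.

Average this inequality over $j_0\le j<N$, where $T_{j_0}>n$. The left side tends to zero in probability because $\Psi_N=O_p(1)$. The right side is bounded, so the upper limit of its expectation is at most zero. By (4),
$$\pi(1-\bar p)\log\rho\le\tfrac12\,\bar p\log q.$$
Letting $q\downarrow1$ gives $\bar p\ge\pi/(2(1+\bar\gamma^2)+\pi)\ge p(\bar\gamma)$. This proves (3).

Now fix $\Gamma$ and suppose the theorem's inequality fails on a set of positive measure. By continuity of $p$, there is a rational $\bar\gamma$ for which
$$S'=\Big\{\Theta\in\mathcal S(U):\ \gamma(\Theta,\Gamma)<\bar\gamma,\ \ \limsup_T\mathbb P_\Theta(V_T\not\preceq\sqrt T\Gamma)<p(\bar\gamma)\Big\}$$
has positive measure. Take a density point $\Theta_\circ\in S'$ and put $S=S'\cap\mathcal B$. The reverse Fatou lemma contradicts (3). So, outside one null set, the inequality holds for all rational $\Gamma$. Approximation from above extends it to all $\Gamma$. ∎

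**Corollary 1.** Let $U$ be any anytime algorithm.

(a) For almost every $\Theta\in\mathcal S(U)$, there are no deterministic matrices $\Gamma_T\succeq0$ and constant $C$, even depending on $\Theta$, such that $\mathbb P_\Theta(\Gamma_T\preceq V_T\preceq C\Gamma_T)\to1$. The same holds for $G_T$.

(b) Fix any deterministic sequence $r_T>0$, for example $r_T=T^{1/4}$. The set of $\Theta\in\mathcal S(U)$ at which $r_T(\hat B_T-B)$ converges in law to a nondegenerate Gaussian has measure zero.

The proof is in Appendix A.3. By part (a), the ratio between deterministic upper and lower bounds on the Gram matrix must diverge as their confidence level tends to one, however large $T$ is.

## 3 Bounding the overshoot probability above by $e^{-(4-o(1))\gamma^2}$

Algorithm 1 attains the exponent of Theorem 1, while also holding $V_T$ close to its ceiling.

**Theorem 2.** Let $\epsilon\in(0,1)$ and $\Gamma\succ0$. Run Algorithm 1 with target $(1-\epsilon/16)\Gamma$ and suitable $q,\kappa,J$ depending only on $\epsilon$. At every system satisfying Assumption 1 for which $K_0$ is stabilizing and $\|K\|<C_K$, we have $\mathcal R(U,T)=O_p(\sqrt T)$ and
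$$\liminf_{T\to\infty}\mathbb P_\Theta\Big((1-\epsilon)\sqrt T\,\Gamma\preceq V_T\preceq\sqrt T\,\Gamma\Big)\ge1-Ce^{-(4-\epsilon)\gamma^2},$$
where $C$ depends only on $\epsilon,n,d$.

A complete proof is in Appendices B.1–B.4.

*Proof (sketch).* Changing the gain in epoch $j$ adds about $c_jw_j\Sigma w_j^\top$ to $V_T$, and the noise adds $E_j$. Their sum is about $\lambda_j\Gamma$ unless the epoch is exceptional.

Measure gains in the norm $\|\Gamma^{-1/2}(\cdot)\Sigma^{1/2}\|$. Over a long run of short epochs starting at time $t$, the budget lets $M_j$ travel almost $\sqrt8\,t^{-1/4}$. A late epoch can be exceptional only if the estimates $\tilde K_j$ travelled farther. Their path length is asymptotically at most $t^{-1/4}N/\gamma$, where $N$ is a 1-Lipschitz function of standard Gaussians with bounded mean. The probability that $N\ge\sqrt8\,\gamma$ is at most $e^{-(4-o(1))\gamma^2}$. ∎

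By Theorems 1 and 2, the level needed to keep the overshoot probability below $\delta$ is
$$\lambda_{\min}(H\Gamma)=\big(\tfrac12+o(1)\big)\,s\sqrt{\log(1/\delta)}\qquad(\delta\to0).$$
The next result shows that both hypotheses of Theorem 1 are necessary.

**Theorem 3.** On the systems of Theorem 2, the following hold.

(a) For every $h(T)\to\infty$, some anytime algorithm has regret $O_p(h(T)\sqrt T)$, and for a deterministic sequence $v(T)$ it satisfies $V_T/v(T)\to I$ in probability.

(b) Some algorithm that knows $T$ has regret $O_p(\sqrt T)$, and $V_T/\sqrt T$ converges in probability to a deterministic positive definite matrix.

In both cases $(\hat B_T-B)V_T^{1/2}/\sigma$ converges in law to a standard Gaussian matrix. Hence $\hat B_T$ is also asymptotically normal under a deterministic scaling.

The proof is in Appendix B.5.

## 4 Discussion

For anytime LQR, the last diverging factor in the regret is exactly what allows the information in the data to be deterministic. At the rate $\sqrt T$, corrections to the controller produce as much information as deliberate exploration does, and their size cannot be bounded in advance. Theorem 2 shows that this effect can be made rare at a modest cost, although it cannot be removed.

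Our results leave several matters untouched. Corollary 1(b) concerns deterministic scalings, and does not rule out inference that normalizes by the observed Gram matrix. Theorem 1 bounds an upper limit over $T$ and does not assert a bound at every horizon. We have found the exponent of the overshoot probability for large $\gamma$, but not its optimal value at moderate $\gamma$. Finally, both bounds use Gaussian noise.

## Appendix A: Proofs from Section 2

We use the following exponential martingale inequality. If each $g_t$ is standard Gaussian given the past and $\psi_t$ is determined before $g_t$, then for $\theta,y>0$,
$$\mathbb P\Big(\Big|\sum\psi_t^\top g_t\Big|>\theta\sum\|\psi_t\|^2+y\Big)\le2e^{-2\theta y}. \tag{5}$$

### A.1 Proof of Lemma 1

Let $x_t^*$ be the trajectory of $U^*$, and put $\delta_t=x_t-x_t^*$. Then $\delta_0=0$ and $\delta_{t+1}=L\delta_t+B\Delta_t$. Since $L$ is stable, $\sum_{t\le T+1}\|\delta_t\|^2\lesssim D_T$. The Riccati equation gives, for all $x,u$,
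$$x^\top Qx+u^\top Ru=(u-Kx)^\top H(u-Kx)+x^\top Px-(Ax+Bu)^\top P(Ax+Bu).$$
Summing along both trajectories and subtracting yields
$$\mathcal R(U,T)=\Big[\sum_{t=0}^T\Delta_t^\top H\Delta_t-\delta_{T+1}^\top P\delta_{T+1}\Big]+2\sum_{t=1}^T\varepsilon_{t-1}^\top P\delta_t-2\delta_{T+1}^\top PLx_T^*+O_p(1).$$
Apply the same identity to $(\delta_t,\nu_t)$, where $\nu_t=K\delta_t+\Delta_t$. It shows that the bracket equals $\sum_{t=0}^T(\delta_t^\top Q\delta_t+\nu_t^\top R\nu_t)$, which lies between two positive multiples of $D_T$.

The vector $\delta_t$ is determined before $\varepsilon_{t-1}$, and $x_T^*=O_p(1)$. By (5) and Young's inequality, the other terms are at most $\theta D_T+O_p(1)$ in absolute value, for any $\theta>0$. This proves the first claim. The second follows from $T^{-1}\sum_{t<T}x_t^*x_t^{*\top}\to\Sigma$, Cauchy–Schwarz, and (2). ∎

### A.2 Proof of Lemma 3

Let $\mathbb P$ be the joint law under the unconditioned Gaussian prior. The algorithm's randomization cancels from the likelihood. Given $\mathcal F_T$, the matrix $\Theta$ is therefore Gaussian, with mean $\check\Theta_T=\hat\Theta_TG_T(I+G_T)^{-1}$ and independent rows of covariance $\sigma^2C_T$, where $C_T=(I+G_T)^{-1}$.

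**Lemma 4.** Let $S\subset\mathcal S(U)$ be Borel with positive measure. Then, $\mathbb P_S$-almost surely, $C_T\to0$, $\check\Theta_T\to\Theta$, and the total variation distance between the posteriors under $\mathbb P_S$ and $\mathbb P$ tends to zero.

*Proof.* Under $\mathbb P$, the martingale $\check\Theta_T$ converges, and $C_T$ decreases to a limit $C_\infty$. Martingale convergence of characteristic functions shows that the posterior given $\mathcal F_\infty$ is Gaussian with the limiting parameters.

By Lemma 1, there is a deterministic subsequence along which $\bar K_T\to K(\Theta)$ and $\lambda_{\min}(X_T)\to\infty$, $\mathbb P_S$-almost surely. Let $\mathcal E\in\mathcal F_\infty$ be the event that $C_\infty\ne0$ and that, along this subsequence, $\lambda_{\min}(X_T)\to\infty$ and $\bar K_T$ has a limit $\bar K_\infty$.

On $\mathcal E$, choose $\xi=(\xi_1,\xi_2)\ne0$ with $\xi\xi^\top\preceq C_\infty$. Then
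$$1\ge\xi^\top G_T\xi\ge\|X_T^{1/2}(\xi_1+\bar K_T^\top\xi_2)\|^2,$$
so $\xi^\top=\xi_2^\top[-\bar K_\infty,I]$ with $\xi_2\ne0$. The limiting posterior has a density on an affine space that contains all directions $e\xi^\top$, $e\in\mathbb R^n$. By (1) and $L\ne0$, the map $K$ has nonzero derivative in one of these directions at each point of $S$ where $K(\Theta)=\bar K_\infty$. Such points lie in countably many hypersurfaces of the affine space, so they have posterior probability zero.

Thus $\mathbb P(\mathcal E\cap\{\Theta\in S\})=0$, and $C_\infty=0$ holds $\mathbb P_S$-almost surely. The limiting posterior is then the point mass at $\Theta$, and martingale convergence gives $\mathbb P(\Theta\in S\mid\mathcal F_T)\to1$. The total variation distance in the lemma is one minus this probability. ∎

We now prove Lemma 3. A subscript $\circ$ marks quantities at $\Theta_\circ$. Choose $a$, and unit vectors $e,b\in\mathbb R^n$, with
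$$a^\top\Gamma a=1,\qquad a^\top H_\circ^{-1}a=1/\lambda_{\min}(H_\circ\Gamma),\qquad \sigma e^\top P_\circ L_\circ\Sigma_\circ^{1/2}b=s_\circ.$$
Let $\theta=(\gamma_\circ/\bar\gamma)^{1/2}<1$. For a gain $F$, put
$$f_F(\Theta)=a^\top(K(\Theta)-F)\Sigma_\circ^{1/2}b,\qquad \Lambda_F=ea^\top[-F,I].$$
By (1), the derivative of $f_F$ along $\Lambda_F$ equals $-1/(\sigma\gamma_\circ)$ at $(\Theta,F)=(\Theta_\circ,K_\circ)$. Choose $r>0$ and $\mathcal B$ so that this derivative is at most $-\theta/(\sigma\gamma_\circ)$ whenever $\Theta\in\mathcal B$ and $\|F-K_\circ\|\le r$. Shrink $\mathcal B$ so that $\|K(\Theta)-K_\circ\|<r$ and $\Sigma(\Theta)\succ\theta^2\Sigma_\circ$ on it.

By Lemma 1, the $\mathcal F_T$-measurable event
$$\{\|\bar K_T-K_\circ\|\le r,\ X_T\succeq\theta^2T\Sigma_\circ\}$$
has $\mathbb P_S$-probability tending to one. Work on this event, with $F=\bar K_T$. Then $Y_T\le y_T$ implies $|f_F(\Theta)|\le\sqrt{y_T}\,T^{-1/4}/\theta$. On any line with direction $\Lambda_F$, the points of $\mathcal B$ satisfying this inequality occupy a parameter interval of length at most $2\sigma\bar\gamma\sqrt{y_T}\,T^{-1/4}$.

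Conditioned on such a line, the Gaussian posterior is normal with precision
$$\sigma^{-2}\operatorname{tr}\big(\Lambda_F(I+G_T)\Lambda_F^\top\big)=\sigma^{-2}\big(\sqrt T\,W_T+O(1)\big).$$
Among intervals of a given length, the one centered at the mean is the most likely. The Gaussian posterior probability is therefore at most $\varphi(\bar\gamma^2y_TW_T+O(T^{-1/2}))$. Lemma 4 and the uniform continuity of $\varphi$ complete the proof. ∎

### A.3 Proof of Corollary 1

(a) Since $V_T=O_p(\sqrt T)$, the lower bound forces $\|\Gamma_T\|\lesssim\sqrt T$. The upper bound then contradicts Theorem 1 with $\Gamma$ a large multiple of $I$. Bounds for $G_T$ would imply bounds for $V_T$, because $a^\top V_Ta=\min_\alpha(\alpha,a)^\top G_T(\alpha,a)$.

(b) Suppose this set $S$, which is Borel, has positive measure, and work under $\mathbb P_S$. By Lemma 4, $(\hat\Theta_T-\check\Theta_T)G_T^{1/2}=\check\Theta_TG_T^{-1/2}\to0$. Hence the conditional law of $(\hat\Theta_T-\Theta)G_T^{1/2}/\sigma$ given $\mathcal F_T$ tends to standard Gaussian in total variation.

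Fix $a\ne0$. Let $Z_T$ be the first coordinate of $r_T(\hat B_T-B)a$, and let $\nu_T=\sigma^2r_T^2a^\top V_T^{-1}a$. Then
$$\mathbb E[e^{i\omega Z_T}\mid\mathcal F_T]=e^{-\omega^2\nu_T/2}+o_p(1).$$
Let $\mathcal N(m(\Theta),\nu(\Theta))$ be the limit of $Z_T$ under $\mathbb P_\Theta$. By Lemma 4, $\Theta$ is almost surely $\mathcal F_\infty$-measurable. So $\mathbb E[g(\Theta)\mid\mathcal F_T]\to g(\Theta)$ in $L^1$ for every bounded real Borel $g$, and
$$\lim_T\mathbb E\big[g(\Theta)e^{-\omega^2\nu_T/2}\big]=\lim_T\mathbb E\big[g(\Theta)e^{i\omega Z_T}\big]=\mathbb E\big[g(\Theta)e^{i\omega m-\omega^2\nu/2}\big].$$
The left side is real for all $g$ and $\omega$, so $m=0$ almost surely. Taking $(g,\omega)=(1,\sqrt2)$ and $(e^{-\nu/2},1)$ gives $\mathbb E(e^{-\nu_T/2}-e^{-\nu/2})^2\to0$. Thus $\nu_T\to\nu(\Theta)$ in probability.

By polarization, $V_T/r_T^2$ converges in probability to a positive definite matrix $\Omega(\Theta)$. Since $V_T=O_p(\sqrt T)$, we have $r_T^2\lesssim\sqrt T$. Restrict $S$ to a subset of positive measure on which $\Omega$ is bounded. Then $\mathbb P_S(V_T\preceq C\sqrt T I)\to1$ for some $C$. Restricting further to a ball about a density point contradicts (3). ∎

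## Appendix B: Proofs from Section 3

### B.1 Two preliminary lemmas

Write $Z_T=\tilde O(b_T)$ if, for each $\delta>0$, there is $c>0$ such that $\mathbb P(\|Z_T\|>T^\delta b_T)\le e^{-T^c}$ for large $T$. This implies $Z_T=O(T^\delta b_T)$ almost surely.

**Lemma 5.** Suppose $u_t=F_tx_t+\eta_t$, where the history-dependent gains $F_t$ are uniformly bounded and equal $K_0$ whenever $\|x_t\|>C\log(t+2)$. Suppose $\eta_t$ is conditionally centered Gaussian, with covariance eigenvalues between two deterministic sequences of the form $t^{-1/2+o(1)}$. Then
$$\max_{t\le T}\|x_t\|\lesssim\log T+\max_{t<T}(\|\varepsilon_t\|+\|\eta_t\|),\qquad \hat\Theta_T-\Theta=\tilde O(T^{-1/4}).$$

*Proof.* After the state was last below the threshold, there is one step with a bounded gain, followed by steps with the stable matrix $A+BK_0$. If it was never below the threshold, only the latter steps occur. This proves the first bound, and hence $\max_{t\le T}\|z_t\|=\tilde O(1)$.

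Expanding $x_t=\Theta z_{t-1}+\varepsilon_{t-1}$ and using (5) gives $X_T\succeq(\sigma^2T-\tilde O(\sqrt T))I$. By (5) and the martingale Bernstein inequality,
$$\sum_{t<T}x_t\eta_t^\top,\ \ \sum_{t<T}F_tx_t\eta_t^\top,\ \ \sum_{t<T}\big(\eta_t\eta_t^\top-\operatorname{Cov}(\eta_t\mid\mathcal F_t)\big)\quad\text{are all }\tilde O(T^{1/4}). \tag{6}$$
So, uniformly over unit vectors $(\alpha,\beta)$,
$$\sum_{t<T}(\alpha^\top x_t+\beta^\top u_t)^2\ge\Big(\tfrac12\alpha^\top X_T\alpha-\tilde O(T)\|\beta\|^2\Big)_++T^{1/2-o(1)}\|\beta\|^2-\tilde O(T^{1/4}).$$
For any small $\delta>0$, use the second term when $\|\beta\|\ge T^{-\delta}$ and the first term otherwise. This gives $G_T^{-1}=\tilde O(T^{-1/2})$.

By Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), each row $y^\top$ of $\sum_{t<T}\varepsilon_tz_t^\top$ satisfies
$$y^\top(I+G_T)^{-1}y\le\sigma^2\log\big(\det(I+G_T)/\delta^2\big)$$
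with probability at least $1-\delta$. The left side is thus $\tilde O(1)$, and the estimation bound follows. ∎

The next lemma is a standard device for completing a martingale to a fixed covariance.

**Lemma 6.** Let $t$ range over a finite interval, let $\psi_t$ be determined before $\varepsilon_t$, and let $\theta\in(0,1)$. On an enlarged space there are standard Gaussian matrices $Z,Z'$, with $Z$ independent of everything preceding the interval, such that
$$\Big\|\sum\psi_t\psi_t^\top-I\Big\|\le\theta\quad\Longrightarrow\quad\Big\|\sigma^{-1}\sum\varepsilon_t\psi_t^\top-Z\Big\|\le\theta\|Z\|+\sqrt{2\theta}\,\|Z'\|.$$

*Proof.* Stop both sums just before $\sum\psi_t\psi_t^\top\preceq(1+\theta)I$ would fail. Call the stopped sums $S=\sum\psi_t\psi_t^\top$ and $M=\sigma^{-1}\sum\varepsilon_t\psi_t^\top$. With $Z'$ independent of everything else, put
$$Z=(1+\theta)^{-1/2}\big(M+Z'((1+\theta)I-S)^{1/2}\big).$$
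This is a sum of conditionally centered Gaussian increments whose conditional covariances add up to the identity. The associated complex exponential martingale is bounded, and shows that $Z$ is conditionally standard Gaussian. On the stated event nothing is stopped, and the bound follows. ∎

### B.2 Gaussian approximation of the estimates

In B.2 and B.3 we allow $v_j=h_j\sqrt{t_j}$, where $h_j\ge1$ is nondecreasing and $h_j/h_{j-1}\to1$. The matrix $\Gamma$ denotes the algorithm's input. Unless marked otherwise, asymptotic statements hold almost surely as $j\to\infty$. We use repeatedly that a sequence of standard Gaussian matrices is $O(\sqrt{\log j})$, while $t_j$ and $v_j$ grow geometrically.

Lemma 5 applies to Algorithm 1. It gives $x_t=O(\log t)$ and $\hat K_j-K=O(t_j^{-1/5})$. By step 3, both $K_j-K$ and $M_j-K$ are $O(t_j^{-1/8})$.

**The safeguard fires finitely often.** For large $j$, the powers of $A+BK_j$ and $A+BK_0$ decay at a uniform geometric rate, and the noise is $O(\sqrt{\log t_j})$. After $\lfloor n_j/2\rfloor$ or more steps with either gain, the state is therefore $O(\sqrt{\log t_j})$. So the safeguard fires in the first half of the epoch or not at all. In both cases the epoch ends with a state of size $O(\sqrt{\log t_j})$, and the safeguard does not fire in the next epoch.

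It follows that $\Delta_t$, and hence $x_t-x_t^*$, is $O(t^{-1/8}\log t)$. The stable Gaussian process $x_t^*$ satisfies $\sum_{t<T}x_t^*x_t^{*\top}=T\Sigma+O(T^{2/3})$. Together with (6), this gives
$$\sum_{I_j}x_tx_t^\top=n_j\Sigma+O(t_j^{9/10}),\qquad \sum_{I_j}x_t\eta_t^\top=O(t_j^{1/3}),\qquad \sum_{I_j}\eta_t\eta_t^\top=E_j+O(t_j^{1/3}). \tag{7}$$
In particular $\hat\Sigma_j=\Sigma+O(t_j^{-1/10})$.

**The epoch regressions.** Apply Lemma 6 successively to the epochs, with $\psi_t=((n_j\Sigma)^{-1/2}x_t,\ E_j^{-1/2}\eta_t)$ and $\theta=t_j^{-1/20}$. By (7), we obtain mutually independent standard Gaussian matrices $\zeta_j,\xi_j$ with
$$L^{(j)}=A+BK_j+\sigma n_j^{-1/2}(\zeta_j+o(1))\Sigma^{-1/2},\qquad B^{(j)}=B+\sigma(\xi_j+o(1))E_j^{-1/2}.$$
Put $\zeta_1'=0$ and, for $j\ge2$,
$$\zeta_j'=\sqrt{c_j}\Big(n_j^{-1/2}\zeta_j-t_{j-1}^{-1}\sum_{i<j}\sqrt{n_i}\,\zeta_i\Big).$$
These contrasts have orthonormal coefficient vectors, so they are independent and standard Gaussian. Moreover,
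$$L^{(j)}-\bar L_{j-1}=Bw_j+\sigma c_j^{-1/2}(\zeta_j'+o(1))\Sigma^{-1/2}.$$

By the definition of $E_j$, stacking $E_j^{1/2}$ on top of $\sqrt{c_j}\,\hat\Sigma_j^{1/2}\omega_j^\top$ gives a matrix $O_j(\lambda_j\Gamma)^{1/2}$ with $O_j^\top O_j=I$. Since $\omega_j\in\{0,w_j\}$, the $j$th bracket in step 5 equals
$$\lambda_jB\Gamma+\sigma\sqrt{\lambda_j}\,(\chi_j+o(1))\Gamma^{1/2},\qquad \chi_j=[\xi_j,\zeta_j']\,O_j.$$
We use only the bound $\|\chi_j\|_F\le r_j:=\|[\xi_j,\zeta_j']\|_F$, so the dependence of $O_j$ on the data does not matter. Summing gives
$$\tilde B_j-B=\sigma b_j\Gamma^{-1/2}+o(v_j^{-1/2}),\qquad b_j=v_j^{-1}\sum_{i\le j}\sqrt{\lambda_i}\,\chi_i.$$

The matrix passed to $K(\cdot)$ in step 5 differs from $\Theta$ by
$$(\tilde B_j-B)[-M_j,I]+[\bar L_j-A-BM_j,\ 0]=(\tilde B_j-B)[-K,I]+o(v_j^{-1/2}).$$
By (1) and Taylor's theorem,
$$\tilde K_j-K=-\sigma H^{-1}\Gamma^{-1/2}b_j^\top PL+o(v_j^{-1/2}). \tag{8}$$
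In particular $\tilde K_j-K=O(t_j^{-1/5})$. In the norm $|F|=\|\Gamma^{-1/2}F\Sigma^{1/2}\|$, the linear map in (8) satisfies
$$|\sigma H^{-1}\Gamma^{-1/2}b^\top PL|\le\|b\|_F/\gamma. \tag{9}$$

**Cancellations stop.** If there were finitely many arrivals, every late epoch would be cancelled. Then $M_j-K=O(t_j^{-1/5})$, so step 2 would propose gains within $O(t_j^{-1/5})$ of $K$. Such gains are not cancelled, a contradiction.

After a sufficiently late arrival, and for the next $J$ epochs, $M_j$ stays in the convex hull of the last $J+1$ estimates $\tilde K$. The proposals are thus within $O(t_j^{-1/5})$ of $K$, none is cancelled, and one is an arrival. By induction, cancellations stop, and every $J$ consecutive late epochs contain an arrival.

### B.3 The path length of the estimates

For $j>J+1$, put $i=j-J-1$ and
$$N_j^2=\Big(\sum_{k\le i}\sqrt{\lambda_k/v_i}\;r_k\Big)^2+\sum_{k=i+1}^{j-1}r_k^2,\qquad \Pi_j=\sum_{k=i+1}^{j-1}|\tilde K_k-\tilde K_{k-1}|.$$
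Set $N_j=0$ for smaller $j$. In B.3 and B.4, $C$ depends only on $q,\kappa,J,n,d$.

Since $\sum_{k\le i}\lambda_k=v_i$, the variable $N_j$ is a 1-Lipschitz function of independent standard Gaussians. Geometric growth of $v_j$ gives $\mathbb EN_j\le C$ for large $j$. Gaussian concentration then gives
$$\mathbb P(N_j>C+y)\le e^{-y^2/2}\qquad(y\ge0). \tag{10}$$

The weighted averages $b_k$ satisfy the identity
$$v_k\|b_k\|_F^2+\frac{\|b_k-b_{k-1}\|_F^2}{v_{k-1}^{-1}-v_k^{-1}}=v_{k-1}\|b_{k-1}\|_F^2+\|\chi_k\|_F^2.$$
Sum it over $i<k<j$, and bound $v_i\|b_i\|_F^2$ by the first term of $N_j^2$. By Cauchy–Schwarz, both $\|b_{j-1}\|_F$ and $\sum_{i<k<j}\|b_k-b_{k-1}\|_F$ are at most $N_j/\sqrt{v_i}$. Hence (8) and (9) give
$$\max\big(\Pi_j,\ |\tilde K_{j-1}-K|\big)\le v_i^{-1/2}\big(N_j/\gamma+o(1)\big). \tag{11}$$

Let $m\ge j-J$ be the last arrival before $j$, so that $M_m=\tilde K_{m-1}$. In each epoch $m<k<j$, the average gain moves straight toward $\tilde K_{k-1}$, without passing it, by the distance $(1+o(1))n_k\beta_k/t_k$. The triangle inequality gives
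$$|\tilde K_{j-1}-M_{j-1}|\le\Pi_j-(1-o(1))\sum_{m<k<j}\frac{n_k\beta_k}{t_k}.$$
This has two consequences. First, by (11),
$$|w_j|+|K_j-K|\le Cv_j^{-1/2}\big(N_j/\gamma+o(1)\big). \tag{12}$$
Second, if a late epoch $j$ is exceptional, then $m=j-J$ and $\varrho>\beta_j$, so
$$\Pi_j\ge(1-o(1))\sum_{k=j-J+1}^{j}\frac{n_k\beta_k}{t_k}. \tag{13}$$

We have $n_k/v_k\le\sqrt{t_k}$, and (10) gives $\mathbb E\sum_{k\le j}\sqrt{t_k}(N_k^2+1)\lesssim\sqrt{t_j}$. So (7) and (12) imply
$$\sum_{t<t_j}\|\Delta_t-\eta_t\|^2+\sum_{2\le k\le j}c_k\|w_k\|^2=O_p(\sqrt{t_j}). \tag{14}$$
Also $\sum_{t<t_j}\|\eta_t\|^2=O(v_j)$. By Lemma 1,
$$\mathcal R(U,T)=O_p(v_j)\qquad(T\in I_j). \tag{15}$$

### B.4 Proof of Theorem 2

Take $v_j=\sqrt{t_j}$. The regret bound is (15). Since
$$\Big(\frac{n_k\beta_k}{t_k}\Big)^2\sim(1-\kappa)(1-q^{-1/2})(q-1)\,t_k^{-1/2},$$
(11) and (13) show that a late exceptional epoch has $N_j\ge\mu\gamma-o(1)$, where
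$$\mu=\sqrt{(1-\kappa)(1-q^{-1/2})(q-1)}\ \sum_{l=2}^{J+1}q^{-l/4}.$$
As $J\to\infty$, followed by $q\downarrow1$ and $\kappa\downarrow0$, we have $\mu\to\sqrt8$.

By (12), $K_k-K=O(t_k^{-1/4}\log t_k)$. Substituting $\Delta_t=(K_k-K)x_t+\eta_t$ and using (7), we get
$$\sum_{t<t_j}\Delta_t\Delta_t^\top=\sum_{k\le j}\big(E_k+n_k(K_k-K)\Sigma(K_k-K)^\top\big)+o(\sqrt{t_j}),$$
$$\sum_{t<t_j}\Delta_tx_t^\top=t_j(M_j-K)\Sigma+O(t_j^{2/3}).$$
The last term of (2) is therefore $t_j(M_j-K)\Sigma(M_j-K)^\top+o(\sqrt{t_j})$. Subtracting it, and using the updating formula for a weighted sample covariance, gives
$$V_{t_j}=\sum_{k\le j}E_k+\sum_{2\le k\le j}c_kw_k\Sigma w_k^\top+o(\sqrt{t_j})=\sqrt{t_j}\,\Gamma+\sum_{\substack{k\le j\\ k\text{ exceptional}}}c_kw_k\Sigma w_k^\top+o(\sqrt{t_j}).$$

Fix $0<\mu'<\mu$. Since $w\Sigma w^\top\preceq|w|^2\Gamma$, (12) yields
$$(1-o(1))\Gamma\preceq\frac{V_{t_j}}{\sqrt{t_j}}\preceq(1+\Xi_j+o(1))\Gamma,\qquad \Xi_j=\frac C{\gamma^2}\sum_{k\le j}\sqrt{\frac{t_k}{t_j}}\,N_k^2\,1_{\{N_k\ge\mu'\gamma\}}. \tag{16}$$
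For $\gamma\ge1$, integrating (10) gives
$$\limsup_j\mathbb E\,\Xi_j\le C\exp\big(-(\mu'\gamma-C)_+^2/2\big). \tag{17}$$

Now return to the notation of the theorem. Put $\theta=1-\epsilon/16$, and apply (16) and (17) with $\theta\Gamma$ and $\theta\gamma$. Choose the parameters so that $\theta\sqrt q<1$ and $(\mu'\theta)^2/2>4-\epsilon$. This is possible because $4\theta^2>4-\epsilon$.

For $T\in I_j$ we have $V_{t_{j-1}}\preceq V_T\preceq V_{t_j}$. Since $\theta/\sqrt q>\theta^2>1-\epsilon$, the lower bound on $V_T$ holds for all large $T$. The upper bound holds for large $T$ unless $\Xi_j$ exceeds a positive constant depending only on $\epsilon$. Markov's inequality and (17) prove the claim when $\theta\gamma\ge1$. For smaller $\gamma$, it holds after enlarging $C$. ∎

### B.5 Proof of Theorem 3

(a) Choose $h_j\to\infty$ as in B.2, with $h_j\le\max(1,\inf_{T\ge t_{j-1}}h(T))$, and run Algorithm 1 with $\Gamma=I$. The regret bound is (15). Let $v(T)$ interpolate the points $(t_j,v_j)$ linearly, so that $v(T)/\sqrt T\to\infty$. By (6), (14) and Cauchy–Schwarz,
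$$\sum_{t<T}\Delta_t\Delta_t^\top=v(T)(I+o_p(1)),\qquad \sum_{t<T}\Delta_tx_t^\top=O_p(T^{3/4})=o_p\big(\sqrt{Tv(T)}\big).$$
Thus the vectors $\psi_t=((T\Sigma)^{-1/2}x_t,\ v(T)^{-1/2}\Delta_t)$ satisfy $\sum_{t<T}\psi_t\psi_t^\top\to I$ in probability, and $V_T/v(T)\to I$. The estimator $\hat B_T$ is the coefficient of $\Delta_t$ in the regression of $x_{t+1}$ on $(x_t,\Delta_t)$. Lemma 6, with $\theta\to0$ slowly, gives the Gaussian limit.

(b) For $t<m=\lceil\sqrt T\rceil$, play $K_0x_t+\eta_t$ with $\eta_t\sim\mathcal N(0,I)$. Afterwards play $\hat Kx_t$, where $\hat K=K(\hat\Theta_m)$. The first phase is a stable Gaussian autoregression with nonsingular stationary covariance. Hence $\hat K-K=O_p(m^{-1/2})$ and $m^{-1}\sum_{t<m}\Delta_t\Delta_t^\top\to\Gamma_0\succeq I$. With probability tending to one, $\hat K$ lies in a uniformly stabilizing neighborhood of $K$. So $D_T=O_p(\sqrt T)$, and Lemma 1 bounds the regret.

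The vectors $u_t-\hat Kx_t$ vanish for $t\ge m$, so $\bar K_T-\hat K=O_p(m/T)=O_p(T^{-1/2})$. It follows that
$$V_T=m\Gamma_0+o_p(m),\qquad (\hat B_T-B)V_T=\sum_{t<T}\varepsilon_t(u_t-\bar K_Tx_t)^\top=\sum_{t<m}\varepsilon_t\Delta_t^\top+O_p(1).$$
Lemma 6 again gives the Gaussian limit. ∎

## Appendix C: Proof of Proposition 1

For $t\ge2$, the algorithm of Wang and Janson (2022) plays $u_t=F_tx_t+\eta_t$, with independent $\eta_t\sim\mathcal N(0,\sigma_\eta^2t^{-1/2}I)$. The gain is $F_t=K(\hat\Theta_{t-1})$, replaced by $K_0$ if its norm exceeds $C_K$ or if $\|x_t\|>C_x\log t$. Lemma 5 applies to it. Take $B=Q=R=I_2$ and
$$A=\begin{pmatrix}0&0\\8&0\end{pmatrix},\qquad K_0=L_0-A,\qquad L_0=\begin{pmatrix}1/2&1/2\\0&0\end{pmatrix}.$$
Then $P=\operatorname{diag}(33,1)$, $K=-A/2$ and $L=A/2$. The matrix $A+BK_0=L_0$ has spectral radius $1/2$.

Let $f(y)=Ly$ for $\|y\|\le1$ and $f(y)=L_0y$ otherwise, and define
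$$\mathcal T=\big([\tfrac13,3]\times[-0.05,0.05]\big)\cup\big([-0.05,0.05]\times[\tfrac54,5]\big).$$
The map $f$ sends points of $\mathcal T$ with norm at most 1 into $\{0\}\times[\frac43,4]$. It sends the other points of $\mathcal T$ into $[0.45,2.53]\times\{0\}$. So every point within $0.05$ of $f(\mathcal T)$ lies in $\mathcal T$.

Put $y_t=x_t/(C_x\log t)$. For large $t$, it follows that $y_t\in\mathcal T$ implies $y_{t+1}\in\mathcal T$, provided that
$$\|\eta_t+\varepsilon_t\|\le0.01\,C_x\log t\qquad\text{and}\qquad\|K(\hat\Theta_{t-1})-K\|\le\min(0.01,\ C_K-\|K\|). \tag{18}$$

Take $m$ large. By Lemma 5, with probability at least $1/2$ we have $\|Ax_{m-1}+Bu_{m-1}\|\lesssim\log m$. The Gaussian density of $\varepsilon_{m-1}$ then gives $\mathbb P(y_m\in\mathcal T)\ge e^{-C\log^2m}$. Independently of $y_m$, the first condition of (18) holds for all $t\ge m$ with probability at least $1/2$. By Lemma 5, the second condition fails for some $t\ge m$ with probability at most $\sum_{t\ge m-1}e^{-t^c}=o(e^{-C\log^2m})$.

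Hence, with positive probability, $y_t\in\mathcal T$ for all $t\ge m$, and so $\|x_t\|\ge\frac13C_x\log t$ for all $t\ge m$. Since $\mathcal J(U^*,T)=O(T)$ almost surely, on this event
$$\liminf_T\frac{\mathcal R(U,T)}{T\log^2T}\ge\frac{C_x^2}{9}.\qquad∎$$
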